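# A Short Proof of the Optimal Mechanism for Localized Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jiang, Li and Tandon identified a prior-dependent randomized response as the mechanism with the least mean square error under localized information privacy (LIP). This paper proves their theorem with one substitution and the law of total variance. Subtracting $e^{-\epsilon}$ times the prior from every posterior turns the error into a constant plus a conditional variance. The optimal value, all optimal mechanisms, the optimal output range and the histogram case follow from this identity. The same substitution shows that the mechanism uniquely minimizes the mean absolute error. As its authors later reported, the mechanism is private for $\epsilon>0$ only when every prior probability is at least $1/(1+e^\epsilon)$. We prove the lower bound for all priors and show that it is attained exactly in that range. For binary data we give the optimum for every prior.

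## I. Introduction

A curator who collects personal data usually wants a sum or a histogram, while the users want to keep their own values private. When the curator is not trusted, each user can randomize his or her value before reporting it, as in Warner's randomized response [5]. Localized information privacy (LIP), introduced by Jiang, Li and Tandon [1], requires that no report change the probability of any value by more than a factor $e^\epsilon$.

The main theorem of [1] (Theorem 3 there) concerns an input with prior $P$ on $d$ real values. It states that the mechanism

$$q^*_{xy}=e^{-\epsilon}P_y+(1-e^{-\epsilon})\,\mathbb 1_{\{x=y\}} \tag{1}$$

minimizes the mean square error (MSE) under $\epsilon$-LIP. Its $d!$ relabelings do equally well, and the mean absolute error (MAE) singles out (1). Theorems 2, 4 and 5 of [1] treat binary data, the output range and histograms. The mechanism reappears in [2], [3].

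The statement needs a hypothesis that is missing in [1], as the next example shows.

**Example 1.** Take the prior $(0.1,0.2,0.7)$ on $\{1,2,3\}$ used in [1], and let $e^\epsilon=2$. Under (1), the report $1$ raises the probability of the value $1$ from $0.1$ to $0.55$, whereas LIP permits at most $0.2$. With $e^\epsilon=9$, the same report raises it to $0.9$, which is just permitted.

In a correction [4], the authors show that for $\epsilon>0$ the mechanism is private in the range

$$\min_x P_x\ \ge\ \frac{1}{1+e^\epsilon}. \tag{2}$$

The theorem at full strength is therefore optimality throughout (2).

The optimality proof in [1] differentiates the error in each perturbation parameter, finds regions of monotonicity, and determines which constraints become active first. With the related results it occupies four appendices. The correction [4] concerns feasibility and does not revisit that proof.

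A general route to such problems is to use convexity and search the extreme points of a polytope. This has been done for local differential privacy [6], perfect privacy [7], LIP [8] and pointwise maximal leakage [9]. In particular, [9, Thm. 3] obtains a mechanism of the shape (1), with $e^{\epsilon}$ in place of $e^{-\epsilon}$. Under perfect privacy, the existence of one mechanism that is best for all objectives has been linked to the feasible posteriors forming a simplex [10, Prop. 28.25].

Our substitution is also a classical device: the splitting of a kernel under a Doeblin minorization [11]. It is commonly used to compare a channel with an erasure channel [12], [13, Sec. I-D]. That comparison bounds the MSE below only by $e^{-\epsilon}$ times the variance. The observation used here is that under LIP the minorizing distribution is the output distribution itself. The remainder then has the same two marginals as the original pair, and this gives the sharp factor $1-(1-e^{-\epsilon})^2$.

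This paper makes three contributions.

(1) We prove the main theorem of [1] throughout (2), with no derivatives, extreme points or analysis of active constraints. The whole proof consists of Lemma 1, Lemma 2 and the proof of Theorem 2. It covers every finite output alphabet and vector-valued statistics, so the output range and histogram results follow at once.

(2) We show that (1) uniquely minimizes the MAE among all $\epsilon$-LIP mechanisms, and not only among the minimizers of the MSE.

(3) When (2) fails, we show that no private mechanism attains the claimed error. We also show that $d$ outputs still suffice, and we give the exact binary optimum.

Section II recalls LIP and introduces the substitution. Section III sets up the optimization problem, and Section IV solves it. Section V gives a numerical illustration, and Section VI concludes.

## II. Privacy Definitions

Let $X$ take values in a set $\mathbb D\subset\mathbb R$ of size $d\ge2$, with $P_x=\Pr(X=x)>0$. A mechanism is a stochastic matrix $q_{xy}=\Pr(Y=y\mid X=x)$ with a finite output alphabet. Write $\lambda_y=\Pr(Y=y)$, and discard outputs with $\lambda_y=0$. Throughout,

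$$t=e^{-\epsilon},\qquad s=1-t.$$

**Definition 1** ($\epsilon$-LIP [1]). A mechanism satisfies $\epsilon$-LIP if, for all $x$ and $y$,

$$tP_x\ \le\ \Pr(X=x\mid Y=y)\ \le\ P_x/t. \tag{3}$$

For $\epsilon=0$, this says that $Y$ is independent of $X$, so all private mechanisms, including (1), have the same MSE. From now on $\epsilon>0$.

**Lemma 1.** *The mechanisms satisfying the lower bound in (3) correspond one-to-one to the joint distributions of pairs $(Z,Y)$ with $Z\sim P$. The distribution of $Y$ is the same on both sides, and*

$$\Pr(X=x\mid Y=y)=tP_x+s\Pr(Z=x\mid Y=y). \tag{4}$$

*The mechanism $q^*$ corresponds to $Y=Z$. The upper bound in (3) is equivalent to*

$$\Pr(Z=x\mid Y=y)\le(1+e^\epsilon)P_x\quad\text{for all }x,y. \tag{5}$$

*Proof.* Relate $q$ to an array $w$ by

$$P_xq_{xy}=tP_x\lambda_y+s\,w_{xy}. \tag{6}$$

Given $q$, the lower bound in (3) says that $w\ge0$. Summing (6) over $y$, and then over $x$, shows that $w$ has marginals $P$ and $\lambda$. Let $(Z,Y)$ have distribution $w$. Conversely, given $w\ge 0$ with marginals $P$ and $\lambda$, the same two sums show that (6) defines a mechanism with output distribution $\lambda$.

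Dividing (6) by $\lambda_y$ gives (4). Taking $w_{xy}=P_x\mathbb 1_{\{x=y\}}$ gives (1). Finally, (5) follows from (4) and $(1/t-t)/s=1+e^\epsilon$. ∎

The two halves of (3) are known as bounds on pointwise maximal cost [15] and pointwise maximal leakage (PML) [14]. In that language, $(X,Y)$ satisfies $\epsilon$-LIP exactly when $(Z,Y)$ satisfies $\log(1+e^\epsilon)$-PML. Note that (5) holds automatically under (2).

## III. Models and Problem Formulation

### A. System and Threat Models

We use the model of [1]. There are $N$ users with independent inputs $X_i\sim P^i$. Each user independently applies an $\epsilon$-LIP mechanism and reports $Y_i$. The untrusted curator knows the priors and the mechanisms, and estimates

$$S=\sum_{i=1}^N f_i(X_i),\qquad f_i:\mathbb D\to\mathbb R^k.$$

The function $f_i$ is an indicator for a survey, an affine function for a summation or weighted summation, and a vector of indicators for a histogram.

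### B. Utility Definitions

The curator uses the minimum-MSE estimator $\hat S=E[S\mid Y_1,\dots,Y_N]$, and the main objective is $E\|S-\hat S\|^2$. When the reports are real numbers, a second objective is each user's MAE, $E|X_i-Y_i|$.

For a random vector $W$, write $\operatorname{Var}(W)=E\|W-EW\|^2$. The law of total variance, summed over coordinates, reads

$$\operatorname{Var}(W)=E[\operatorname{Var}(W\mid Y)]+\operatorname{Var}(E[W\mid Y]).$$

### C. Problem Formulation

The pairs $(X_i,Y_i)$ are independent, so

$$S-\hat S=\sum_{i=1}^N\big(f_i(X_i)-E[f_i(X_i)\mid Y_i]\big).$$

The summands are independent and have mean zero, so their mean squared norms add. Each privacy constraint involves only one user. As in [1], the problem therefore separates, and we drop the index $i$. With $V=\operatorname{Var}(f(X))$, the task is to minimize

$$\mathcal E(q)=E[\operatorname{Var}(f(X)\mid Y)]=V-\operatorname{Var}(E[f(X)\mid Y]) \tag{7}$$

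subject to (3).

## IV. Privacy-Utility Trade-off

All the models are handled by one identity.

**Lemma 2.** *For every $f$ and every $\epsilon$-LIP mechanism, with $(Z,Y)$ as in Lemma 1,*

$$\mathcal E(q)=(1-s^2)\,V+s^2\,E[\operatorname{Var}(f(Z)\mid Y)]. \tag{8}$$

*Proof.* By (4), $E[f(X)\mid Y]=t\,E[f(X)]+s\,E[f(Z)\mid Y]$. Since $Z\sim P$, the law of total variance gives

$$\operatorname{Var}(E[f(X)\mid Y])=s^2\operatorname{Var}(E[f(Z)\mid Y])=s^2\big(V-E[\operatorname{Var}(f(Z)\mid Y)]\big).$$

Substitute this into (7). ∎

We begin with binary data, where (8) settles every prior. The main theorem in Section IV-B does not depend on this case.

### A. Tradeoff under the Binary Model

Let $\mathbb D=\{0,1\}$ and $f(x)=x$. Exchanging the two values if necessary, assume $p=P_1\le1/2$. Put $c=\min\{1,(1+e^\epsilon)p\}$.

**Theorem 1.** *The least MSE under $\epsilon$-LIP is*

$$(2e^{-\epsilon}-e^{-2\epsilon})\,p(1-p)+(1-e^{-\epsilon})^2\,p(1-c). \tag{9}$$

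*Up to exchanging the outputs, the unique optimal mechanism with outputs in $\{0,1\}$ is*

$$(q_{01},q_{10})=\begin{cases}\big(pe^{-\epsilon},\ (1-p)e^{-\epsilon}\big), & p\ge \dfrac1{1+e^\epsilon},\\[2ex] \left(\dfrac{1-pe^\epsilon}{(1-p)(1+e^\epsilon)},\ \dfrac1{1+e^\epsilon}\right), & p<\dfrac1{1+e^\epsilon}.\end{cases}$$

*Proof.* The variable $U=\Pr(Z=1\mid Y)$ has mean $p$, and $0\le U\le c$ by (5). Hence

$$E[\operatorname{Var}(Z\mid Y)]=E[U(1-U)]\ge p(1-c),$$

with equality exactly when $U\in\{0,c\}$. By (8), the MSE is at least (9).

Since $0<p<c$, equality with two outputs determines the pair $(Z,Y)$ up to relabeling: $U=0$ at output $0$, $U=c$ at output $1$, and $\lambda_1=p/c$. This pair satisfies (5) for $x=1$ by the choice of $c$. It satisfies (5) for $x=0$ because $(1+e^\epsilon)(1-p)\ge1$. By (6), its mechanism has

$$q_{01}=\frac pc\left(t+s\,\frac{1-c}{1-p}\right),\qquad q_{10}=t\left(1-\frac pc\right).$$

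Inserting the two possible values of $c$ gives the stated formulas. ∎

The first case is Theorem 2 of [1]. In the second case, the pair $(Z,Y)$ is the optimal binary PML mechanism of [9, Thm. 2].

### B. Tradeoff under the Multiple-Input Multiple-Output Model

Now let $d$ be arbitrary. Theorem 3 of [1] is the case $f(x)=x$ of parts (b) and (c) below.

**Theorem 2.** *Let $f$ be injective.*

*(a) For every prior, every $\epsilon$-LIP mechanism satisfies*

$$\mathcal E(q)\ \ge\ (2e^{-\epsilon}-e^{-2\epsilon})\,V. \tag{10}$$

*(b) If (2) holds, then $q^*$ satisfies $\epsilon$-LIP and attains (10). The optimal mechanisms with outputs in $\mathbb D$ are exactly the $d!$ output permutations of $q^*$.*

*(c) If (2) holds, then $q^*$ is the unique minimizer of $E|X-Y|$ among all $\epsilon$-LIP mechanisms with real outputs.*

*(d) If (2) fails, then $q^*$ violates $\epsilon$-LIP, and no $\epsilon$-LIP mechanism attains (10).*

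*Proof.* (a) The last term of (8) is nonnegative, and $1-s^2=2e^{-\epsilon}-e^{-2\epsilon}$. Since $f$ is injective, equality holds exactly when $Z=g(Y)$ for some function $g$. Such a $g$ maps onto $\mathbb D$, because $Z\sim P$.

(b) Under (2), every pair satisfies (5). Thus $Y=Z$ gives a private mechanism, namely $q^*$, and it attains (10). If the outputs lie in $\mathbb D$, then a map $g$ onto $\mathbb D$ is a permutation. The optimal pairs are therefore exactly $Y=\pi(Z)$ for the $d!$ permutations $\pi$. By (6), their mechanisms are $q_{x,\pi(y)}=q^*_{xy}$.

(c) Let $h(y)=\sum_xP_x|x-y|$, and let $z\in\mathbb D$. In $h(y)-h(z)$, the term $x=z$ equals $P_z|y-z|$. Each other term is at least $-P_x|y-z|$ by the triangle inequality. Since (2) says $P_z\ge t/(1+t)$,

$$h(y)-h(z)\ \ge\ (2P_z-1)|y-z|\ \ge\ -\frac{s}{1+t}\,|y-z|.$$

Together with (4), this gives

$$E|X-Y|=t\,E[h(Y)]+s\,E|Z-Y|\ \ge\ t\,E[h(Z)]+\frac{s}{1+t}\,E|Z-Y|.$$

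The term $t\,E[h(Z)]$ does not depend on the mechanism. The MAE equals it when $Y=Z$ and is strictly larger otherwise.

(d) If $Z=g(Y)$, then every $x$ has an output $y$ with $\Pr(Z=x\mid Y=y)=1$, so (5) forces (2). This applies to $q^*$ and to any private mechanism attaining (10). ∎

Injectivity was used only to describe the cases of equality. The bound (10), and its attainment by $q^*$ under (2), hold for every $f$.

**Optimal Output Range:** The output alphabet was arbitrary above, so Theorem 4 of [1] follows as well.

**Theorem 3.** *Suppose that (2) holds and $f$ is injective. No $\epsilon$-LIP mechanism with more than $d$ outputs has a smaller MSE than $q^*$, and every one with fewer than $d$ outputs has a strictly larger MSE.*

*Proof.* The bound (10) holds for every output alphabet. Equality requires a map from the outputs onto $\mathbb D$. ∎

The Appendix shows that $d$ outputs suffice even when (2) fails.

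### C. Application to Histogram Estimation

The next result is Theorem 5 of [1], together with the optimal value.

**Theorem 4.** *Suppose that every prior $P^i$ satisfies (2). The histogram MSE is minimized when each user applies (1) with his or her own prior, and the minimum is*

$$(2e^{-\epsilon}-e^{-2\epsilon})\sum_{i=1}^N\Big(1-\sum_{x\in\mathbb D}(P^i_x)^2\Big).$$

*This is the only choice that also minimizes every user's MAE.*

*Proof.* Apply Theorem 2 to the injective function $f(x)=(\mathbb 1_{\{x=a\}})_{a\in\mathbb D}$, for which $V=1-\sum_xP_x^2$. Then sum over the users. ∎

## V. Evaluation

Table I evaluates the formulas for a binary survey with $p=0.1$, where (2) means $e^\epsilon\ge9$. For reference, it includes Warner's mechanism with flip probability $1/(1+e^\epsilon)$, also followed by the minimum-MSE estimator.

**Table I.** MSE per user for $p=0.1$, to four decimals.

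| $e^\epsilon$ | Bound (10) | LIP optimum (9) | Warner's mechanism |
|---|---|---|---|
| 2 | 0.0675 | 0.0850 | 0.0861 |
| 4 | 0.0394 | 0.0675 | 0.0748 |
| 9 | 0.0189 | 0.0189 | 0.0549 |

The bound and the optimum agree at the threshold. In the two rows below the threshold, LIP still improves on Warner's mechanism, but by much less than (10) would suggest.

## VI. Conclusion and Future Work

Under LIP, each posterior is a fixed multiple of the prior plus a multiple of the posterior of a second variable $Z$ with the same prior. Both errors are smallest when the report is $Z$ itself. That choice is the mechanism of Jiang, Li and Tandon, and it is private exactly under (2).

For $d\ge3$ and priors outside (2), the original statement is false, and we do not give a closed-form replacement. Lemmas 1 and 2 reduce the MSE problem there exactly to the same problem under $\log(1+e^\epsilon)$-PML. Solving that problem explicitly for general priors is a natural next step.

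## Appendix: The Output Range for an Arbitrary Prior

This appendix is not used in the proofs above. The argument is the standard perturbation method, applied to PML in [9, Thm. 1].

**Proposition 1.** *For every prior and every $f$, the least MSE under $\epsilon$-LIP is attained with at most $d$ outputs.*

*Proof.* Let $q$ be an $\epsilon$-LIP mechanism with more than $d$ outputs. Its columns are linearly dependent, so there is $b\ne0$ with $\sum_yb_yq_{xy}=0$ for all $x$. Averaging over $x$ gives $\sum_yb_y\lambda_y=0$, so $b$ has entries of both signs. The numbers $\theta$ with $1+\theta b_y\ge0$ for all $y$ therefore form a compact interval containing $0$.

On this interval, $(1+\theta b_y)q_{xy}$ is a mechanism. Every output that still occurs keeps its posterior, so the mechanism satisfies $\epsilon$-LIP. Its MSE is

$$\sum_y(1+\theta b_y)\,\lambda_y\operatorname{Var}(f(X)\mid Y=y),$$

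which is affine in $\theta$. At one of the endpoints the MSE is thus no larger than that of $q$, and at least one output has disappeared. Repeating this step leaves at most $d$ outputs.

Finally, the $d\times d$ stochastic matrices with $t\lambda_y\le q_{xy}\le\lambda_y/t$, zero columns allowed, form a nonempty compact set. The MSE is continuous on this set, since the contribution of column $y$ is continuous for $\lambda_y>0$ and is at most $\lambda_y\max_x\|f(x)\|^2$. Hence the minimum is attained. ∎

## References

[1] B. Jiang, M. Li, and R. Tandon, "Context-aware data aggregation with localized information privacy," arXiv:1804.02149, 2018. Theorem numbers refer to the extended version.

[2] B. Jiang, M. Li, and R. Tandon, "Local information privacy and its application to privacy-preserving data aggregation," *IEEE Trans. Dependable Secure Comput.*, vol. 19, no. 3, pp. 1918–1935, 2022.

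[3] B. Jiang, M. Seif, R. Tandon, and M. Li, "Context-aware local information privacy," *IEEE Trans. Inf. Forensics Security*, vol. 16, pp. 3694–3708, 2021.

[4] B. Jiang, M. Li, and R. Tandon, "Correction to 'Local information privacy and its applications to data aggregation'," arXiv:2410.12309, 2024.

[5] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, no. 309, pp. 63–69, 1965.

[6] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," arXiv:1407.1338, 2014.

[7] B. Rassouli and D. Gündüz, "On perfect privacy," arXiv:1712.08500, 2017.

[8] M. Lopuhaä-Zwakenberg, "The privacy funnel from the viewpoint of local differential privacy," in *Proc. Int. Conf. on Digital Society*, 2020.

[9] L. Grosse, S. Saeidian, and T. J. Oechtering, "Extremal mechanisms for pointwise maximal leakage," arXiv:2310.07381, 2023.

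[10] E. Ercan, "Vector balancing in convex order," arXiv:2609.38228, 2026.

[11] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 43, pp. 309–318, 1978.

[12] M. Raginsky, "Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels," arXiv:1411.3575, 2014.

[13] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," arXiv:1609.06877, 2016.

[14] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," arXiv:2205.04935, 2022.

[15] S. Saeidian, L. Grosse, P. Sadeghi, M. Skoglund, and T. J. Oechtering, "Information density bounds for privacy," arXiv:2407.01167, 2024.
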